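# Finite-diagonal random matrix: entropy, localization and deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric random matrices with a fixed number of nonzero diagonals, without assuming independence or mixing. Suppose that the entries in the band form a stationary process with a finite logarithmic moment and with differential entropy rate greater than $-\infty$. We prove that the operator on $\ell^2(\mathbb Z)$ almost surely has pure point spectrum with exponentially decaying eigenfunctions, and that its density of states is absolutely continuous. The hypothesis requires every entry in the band to be random, so purely diagonal disorder is not covered. Localization can fail if the entropy of $n$ rows is only bounded below by $-Cn\log n$. The proof rests on a deterministic volume inequality for eigenvectors. For independent entries, identically distributed along each diagonal, with bounded densities and a moment of positive order, we also obtain the large deviation principle for the trace of every bounded Borel function.

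## 1 Introduction

Fix an integer $W\ge1$. We consider real symmetric random matrices

$$H=(H_{xy}),\qquad H_{xy}=0\quad\text{if }|x-y|>W,\tag{1.1}$$

indexed by $\mathbb Z$ or by $\{1,\dots,n\}$. In the infinite case $H$ is described by its rows $\omega_x=(H_{x,x},\dots,H_{x,x+W})\in\mathbb R^{W+1}$. For $W=1$ this is the tridiagonal matrix with diagonal entries $d_x=H_{xx}$ and off-diagonal entries $a_x=H_{x,x+1}$. It describes disordered chains, birth-death processes in random environment and the Lax matrix of the Toda lattice.

Zhang [26] proved Gaussian fluctuations for traces of powers of tridiagonal matrices, allowing some local dependence. For bounded entries generated by an i.i.d. sequence, he derived the large deviations of the traces from those of the empirical process of the entries. He also pointed to the finite-diagonal case (1.1) as a natural extension.

In that description, a deviation of probability $e^{-cn}$ replaces the i.i.d. law by another stationary law, about which one knows only that its relative entropy per site is finite. This raises a question that traces of powers cannot answer. Can such a deviation destroy Anderson localization, or does entropy alone force the eigenvectors to localize?

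For independent entries, localization in one dimension is classical [17, 7]. See [18] for strips and [13] for non-identical distributions. For dependent entries, the known results are mainly of three kinds.

* Kotani theory [16, 20] applies to every nondeterministic ergodic potential. It excludes absolutely continuous spectrum, but not singular continuous spectrum.
* Spectral averaging [21, 22] gives pure point spectrum when some entries have absolutely continuous conditional laws given *all* the others. This is the closest general criterion.
* Particular structures have been treated by large deviation estimates for transfer matrices. Examples are hyperbolic dynamics [4] and block factors of i.i.d. sequences [8].

Our main result, Theorem 3.2, is the following. Here $h$ denotes differential entropy.

> *If $(\omega_x)$ is stationary, $\mathbb E\log(1+|\omega_0|)<\infty$ and $h(\omega_1,\dots,\omega_n)\ge-Kn$ for all $n$, then almost surely $H$ has pure point spectrum and all its eigenfunctions decay exponentially.*

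To our knowledge this is new already for $W=1$. Correlations may decay arbitrarily slowly, and each row may be a function of the other rows. The bound $-Kn$ cannot be replaced by $-Kn\log(2n)$ (Proposition 3.4). On the other hand, all $W+1$ diagonals must be random and the finite-dimensional laws must have densities. The theorem therefore does not contain the cited results on diagonal or singular disorder.

We also prove a finite-volume inequality that needs no stationarity (Theorem 3.3). It applies to the growing entries considered in [26]. For independent entries with uniformly bounded densities and moments, it shows that most eigenvectors remain localized after conditioning on any event of probability at least $e^{-cn}$ (Theorem 4.1).

The localization proof uses no transfer matrices, Lyapunov exponents or Green functions. We deform $H$ along the $n$ commuting Toda flows [23, 9], which preserve the spectrum and the band (see also [1]). The $j$-th flow translates the log-odds of the mass distribution of the $j$-th eigenvector. Slow decay means that many of these log-odds lie near zero, and this can happen only for a small set of translations. A monotone change of variables makes this argument work for all eigenvectors at once. Finally, the flows distort Lebesgue measure only by a boundary term, so they can be run for times of order $n$ at a cost $e^{O(n)}$.

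Several earlier ideas enter. The one-variable step is a form of F. Riesz's rising sun lemma, and the injectivity argument is of the type used by Gale and Nikaido [12]. For $W=1$, the map behind our second volume bound is essentially the moment map of Bloch, Flaschka and Ratiu [6]. Deformations of Mermin–Wagner type were used to localize band matrices with independent entries by Schenker [19], following a suggestion of Aizenman, and by Drogin [11]. In work on the Toda lattice, localization has served as an input [2], and the integrable structure has been used to compute large deviations of eigenvalues [14].

Section 2 introduces the deformation. Section 3 contains the localization results, their proofs and applications. Section 4 treats deviations and the density of states. Section 5 discusses what remains open, and the Appendix contains three postponed proofs.

*Notations.* For a random vector $Y$ with density $p$ we put $h(Y)=-\mathbb E\log p(Y)$, and $h(Y)=-\infty$ if there is no density. When $Y$ has a finite logarithmic moment, comparison with a product of Cauchy laws shows that $h(Y)$ is well defined in $[-\infty,\infty)$. We write $t^\pm=\max(\pm t,0)$, $|A|$ for Lebesgue measure, $e_x$ for the coordinate vectors, and
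$$B=\tfrac12W(W+1),\qquad \kappa=(W+1)(2W+1).$$
Constants $C$ do not depend on $n$.

## 2 Preliminaries

Let $n\ge2$. Let $\mathcal H_n$ be the space of $n\times n$ matrices of the form (1.1), with Lebesgue measure $dH=\prod_{x\le y\le x+W}dH_{xy}$.

Let $\mathcal H_n^*$ be the open subset on which both $e_1$ and $e_n$ are cyclic. Equivalently, the eigenvalues $\lambda_1<\dots<\lambda_n$ are simple and the unit eigenvectors satisfy $\psi_j(1)\psi_j(n)\ne0$. The complement of $\mathcal H_n^*$ is the zero set of a polynomial. This polynomial is nonzero at a tridiagonal matrix with nonzero off-diagonal entries, so the complement is null.

For $H\in\mathcal H_n^*$ put
$$F_j(k)=\sum_{x\le k}\psi_j(x)^2,\qquad s_j(k)=\log\frac{F_j(k)}{1-F_j(k)}.$$
Then $s_j(k)$ is nondecreasing in $k$ and finite for $1\le k<n$. Also $s_j(0)=-\infty$ and $s_j(n)=+\infty$.

For $\theta\in\mathbb R^n$ let $\Theta=\sum_j\theta_j\psi_j\psi_j^T$. Factor $e^{\Theta/2}=OU$, with $O$ orthogonal and $U$ upper triangular with positive diagonal. Since $\Theta$ commutes with $H$, we may define
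$$\Phi_\theta(H)=O^THO=UHU^{-1}.\tag{2.1}$$
The first expression is symmetric, and the second vanishes below the $W$-th subdiagonal. Hence $\Phi_\theta(H)\in\mathcal H_n$.

The matrix $\Phi_\theta(H)$ has the eigenvalues of $H$ and the eigenvectors $O^T\psi_j$. Their first and last coordinates are $e^{\theta_j/2}\psi_j(1)/U_{11}$ and $e^{-\theta_j/2}U_{nn}\psi_j(n)$, so $\mathcal H_n^*$ is preserved. If $O^Te^{\Theta'/2}O=O'U'$, then $e^{(\Theta+\Theta')/2}=(OO')(U'U)$. Thus $\Phi_{\theta'}\circ\Phi_\theta=\Phi_{\theta+\theta'}$, and each $\Phi_\theta$ is a diffeomorphism of $\mathcal H_n^*$.

Fix $H$. We regard $F_j(k)$ and $s_j(k)$ as functions of $\theta$ by evaluating them at $\Phi_\theta(H)$, and write $\partial_i=\partial/\partial\theta_i$. Let $E_k$ be the matrix with columns $e_1,\dots,e_k$, and let
$$D_k=\det(E_k^Te^\Theta E_k)=\prod_{x\le k}U_{xx}^2.$$
The first $k$ columns of $O$ form an orthonormal basis of the range of $e^{\Theta/2}E_k$. Therefore
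$$F_j(k;\theta)=e^{\theta_j}\,\psi_j^TE_k(E_k^Te^\Theta E_k)^{-1}E_k^T\psi_j=\partial_j\log D_k.\tag{2.2}$$
Differentiating at $\theta=0$ gives
$$\partial_iF_j(k)=\delta_{ij}F_j(k)-\Pi_k(i,j)^2,\qquad \Pi_k(i,j)=\sum_{x\le k}\psi_i(x)\psi_j(x).\tag{2.3}$$
By the group property, (2.3) holds at every $\theta$, with the eigenvectors of $\Phi_\theta(H)$.

The matrix $\Pi_k$ is an orthogonal projection, so $\sum_{i\ne j}\Pi_k(i,j)^2=F_j(k)(1-F_j(k))$. Hence, for $1\le k<n$,
$$\partial_js_j(k)=1,\qquad \partial_is_j(k)\le0\quad(i\ne j),\qquad \sum_{i=1}^n\partial_is_j(k)=0.\tag{2.4}$$

The Jacobian of $\Phi_\theta$ on $\mathcal H_n$ is
$$\det D\Phi_\theta(H)=\prod_{x=1}^nU_{xx}^{\,c(x)},\qquad c(x)=\min(W,x-1)-\min(W,n-x).\tag{2.5}$$
This is proved in the Appendix. Note that $c(x)$ vanishes away from the two ends, and that $\sum_xc(x)^+\le B$.

If $\theta\in[0,T]^n$, the singular values of $U$ lie in $[1,e^{T/2}]$, and so do its eigenvalues $U_{xx}$. The Jacobian is then at most $e^{BT/2}$. Let $Z,g\ge0$ be Borel functions on $\mathcal H_n^*$, with $g$ depending only on the eigenvalues. Changing variables by $\Phi_\theta$ and averaging over $\theta$, we obtain
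$$\int Zg\,dH\le e^{BT/2}\int\Big(T^{-n}\int_{[0,T]^n}Z(\Phi_\theta H)\,d\theta\Big)g(H)\,dH.\tag{2.6}$$

As an example take $W=1$. By (2.1), $a_k$ is multiplied by $U_{k+1,k+1}/U_{kk}$, and the Jacobian (2.5) equals $U_{nn}/U_{11}$. So (2.5) expresses the invariance of the Liouville measure $dH/\prod_k|a_k|$ of the Toda lattice.

## 3 Localization

### 3.1 Main results

For the infinite matrix we make two assumptions.

**(H.1)** The process $(\omega_x)_{x\in\mathbb Z}$ is stationary and $\mathbb E\log(1+|\omega_0|)<\infty$.

**(H.2)** There is $K<\infty$ such that $h(\omega_1,\dots,\omega_n)\ge-Kn$ for all $n\ge1$.

**Remark 3.1.** (i) Ergodicity is not assumed.

(ii) By the chain rule, (H.2) concerns the law of one row given the *preceding* rows. Its law given all other rows may be a point mass. This happens for $\omega_x=z_x-z_{x-1}$, with $z_x$ i.i.d. and uniform on a cube.

**Theorem 3.2.** *Assume (H.1) and (H.2). Then $H$ is almost surely essentially self-adjoint on finitely supported vectors, and the following hold.*

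*(i) Almost surely $H$ has pure point spectrum, and every eigenfunction satisfies $|\psi(x)|\le C_\psi e^{-c_\psi|x|}$ for some $C_\psi,c_\psi>0$.*

*(ii) We have*
$$\mathbb E\,\sup_{t\in\mathbb R}\sum_{x}\log(1+|x|)\,|\langle e_x,e^{-itH}e_0\rangle|^2<\infty.$$

We next state the finite-volume result. A unit vector $\psi\in\mathbb R^n$ is called *$R$-localized* if there is a centre $m\in\{1,\dots,n\}$ such that
$$\sum_{|x-m|>r}\psi(x)^2\le2e^{-r/R},\qquad r=0,1,2,\dots$$
The *decay length* $\xi(\psi)$ is the infimum of such $R>0$. Thus $\psi$ is $R$-localized exactly when $\xi(\psi)\le R$, and always $\xi(\psi)\le2n$.

We also define the geometric mean width $\ell(\psi)$, in units of $B$, and a measure of the size of $H$:
$$\log\ell(\psi)=\sum_{x,y}\psi(x)^2\psi(y)^2\log\Big(1+\frac{|x-y|}B\Big),\qquad S(H)=\sum_{x=1}^n\log(1+\|He_x\|^2).$$

**Theorem 3.3.** *Let $n\ge2$, and let $X(\psi)$ denote either $\max(1,\xi(\psi)/B)^{1/4}$ or $\ell(\psi)$.*

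*(i) For every Borel function $g\ge0$ of the eigenvalues,*
$$\int_{\mathcal H_n}\prod_{j=1}^nX(\psi_j)\,g\,dH\le7^n\int_{\mathcal H_n}g\,dH.\tag{3.1}$$

*(ii) For every random matrix $H_n\in\mathcal H_n$ with $\mathbb ES(H_n)<\infty$ and $h(H_n)>-\infty$,*
$$\mathbb E\sum_{j=1}^n\log X(\psi_j)\le n\log(7\pi^{W+1})+\kappa\,\mathbb ES(H_n)-h(H_n).\tag{3.2}$$

Assumption (H.2) is optimal up to a logarithm, as the next result shows. Its proof is in the Appendix.

**Proposition 3.4.** *For $W=1$ there is a bounded stationary process with $h(\omega_1,\dots,\omega_n)\ge-4n\log n-5n$ for all $n$, such that $H$ almost surely has nonempty absolutely continuous spectrum.*

### 3.2 Proof of Theorem 3.3

*Step 1. A monotone change of variables.* Fix $H\in\mathcal H_n^*$. Let $\varphi:\mathbb R^{n-1}\to[0,T]$ be Lipschitz and nondecreasing in each variable. Put
$$y_j(\theta)=\varphi\big(s_j(1;\theta),\dots,s_j(n-1;\theta)\big),\qquad J_{ji}=\partial_iy_j.$$
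By (2.4), the map $\Gamma(\theta)=\theta+y(\theta)$ is Lipschitz.

We claim that $\Gamma$ is injective. Let $\theta\ne\theta'$ and choose $j$ maximizing $|\theta_j'-\theta_j|$. We may assume that $t=\theta_j'-\theta_j>0$. Then $\theta'\le\theta+t\mathbf 1$ coordinatewise, with equality in coordinate $j$. By (2.4),
$$s_j(k;\theta')\ge s_j(k;\theta+t\mathbf 1)=s_j(k;\theta)\quad\text{for all }k.$$
Hence $\Gamma_j(\theta')\ge\Gamma_j(\theta)+t$, which proves the claim.

Since $\Gamma$ maps $[0,T]^n$ into $[0,2T]^n$, the area formula gives
$$T^{-n}\int_{[0,T]^n}|\det(I+J(\theta))|\,d\theta\le2^n.\tag{3.3}$$

We shall combine this with an elementary inequality, proved in the Appendix. If a real matrix $J$ has nonpositive off-diagonal entries and zero row sums, then
$$\det(I+J)\ge\prod_j(1+2J_{jj})^{1/2}.\tag{3.4}$$

*Step 2. The decay length.* For $R>0$ and $s\in\mathbb R^{n-1}$, with $s(0)=-\infty$ and $s(n)=+\infty$, define
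$$u_R(s)=\max_{0\le k<n}\big(k-Rs(k)^+\big),\qquad v_R(s)=\min_{1\le k\le n}\big(k+Rs(k)^-\big).$$
Both functions are Lipschitz and nonincreasing, with values in $[0,n]$. Put $R_p=4^pB$, and apply Step 1 with
$$T=\frac nB,\qquad \varphi=\sum_{p=0}^n2^{-p-1}\,\frac{2n-u_{R_p}-v_{R_p}}{2B}.$$

For almost every $\theta$, all the functions $u_{R_p}(s_j)$ and $v_{R_p}(s_j)$ are differentiable. Also, for almost every $\theta$, no $s_j(k)$ vanishes, because $\partial_js_j(k)=1$. Fix a $\theta$ with both properties.

Near this point each term in the maximum or minimum is smooth. The gradient of the extremum equals the gradient of any term that attains it, so it is either $0$ or $-R_p\nabla s_j(k)$ for some $k$. By (2.4), the matrix $J$ satisfies the hypotheses of (3.4).

Fix $j$ and $R=R_p$, and let $m$ be the first index with $s_j(m)>0$. Suppose that $u_R(s_j)\le m$ and $v_R(s_j)\ge m-1$. Then, for all $r\ge0$ with the indices in range,
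$$s_j(m+r)\ge r/R,\qquad s_j(m-1-r)\le-r/R.$$
Since $1-F_j\le e^{-s_j}$ and $F_j\le e^{s_j}$, the $j$-th eigenvector is $R$-localized with centre $m$.

Write $\xi_j$ for the decay length of the $j$-th eigenvector of $\Phi_\theta(H)$. If $\xi_j>R$, one of two cases must therefore occur.

* $u_R(s_j)>m$. Then a maximizing index has $k>m$, so $s_j(k)>0$ and $\partial_ju_R(s_j)=-R$.
* $v_R(s_j)<m-1$. Then a minimizing index has $k<m-1$, so $s_j(k)<0$ and $\partial_jv_R(s_j)=-R$.

All other contributions to $J_{jj}$ are nonnegative. Hence $\xi_j>R_p$ implies $2J_{jj}\ge2^{p-1}$.

If $\xi_j>B$, choose $p\le n$ with $4^p<\xi_j/B\le4^{p+1}$. We get
$$\max(1,\xi_j/B)^{1/4}\le2(1+2J_{jj})^{1/2},$$
and this is trivial when $\xi_j\le B$. By (3.4), the product of the left sides over $j$ is at most $2^n\det(I+J)$. Now (3.3) and (2.6) give (3.1), with constant $(4\sqrt e)^n\le7^n$.

*Step 3. The width.* Apply Step 1 with $T=2n/B$ and $y_j=\frac2B\sum_{k<n}F_j(k)$. For $f\in\mathbb R^n$ let $M^f=\sum_jf_j\psi_j\psi_j^T$, where the $\psi_j$ are now the eigenvectors of $\Phi_\theta(H)$. By (2.3),
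$$\sum_{i,j}f_if_j\,\partial_iF_j(k)=\sum_{x\le k}\sum_{y}(M^f_{xy})^2-\sum_{x,y\le k}(M^f_{xy})^2=\sum_{x\le k<y}(M^f_{xy})^2.$$
Also $\sum_{x,y}(M^f_{xy})^2=|f|^2$. Summing over $k$, we find
$$f^T(I+J)f=\sum_{x,y}\Big(1+\frac{|x-y|}B\Big)(M^f_{xy})^2.$$

Here $J$ is symmetric. Let $f$ run through an orthonormal basis of its eigenvectors. Jensen's inequality and the identity $\sum_f(M^f_{xy})^2=\sum_j\psi_j(x)^2\psi_j(y)^2$ give
$$\log\det(I+J)\ge\sum_f\sum_{x,y}(M^f_{xy})^2\log\Big(1+\frac{|x-y|}B\Big)=\sum_j\log\ell(\psi_j).$$
So (3.3) and (2.6) give (3.1), with constant $(2e)^n\le7^n$. This proves (i).

*Step 4. Entropy.* Put $g=\det(I+H^2)^{-\kappa}$ and $\nu(dH)=g\,dH$.

The principal submatrix of $I+H^2$ on a residue class modulo $2W+1$ is diagonal. Since $I+H^2\ge I$, interlacing shows that each principal minor is at most $\det(I+H^2)$. Multiplying over the classes, and using Hadamard's inequality for the upper bound, we get
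$$\frac{S(H)}{2W+1}\le\log\det(I+H^2)\le S(H).$$
Consequently
$$e^{-\kappa S(H)}\le g\le\prod_{x\le y\le x+W}(1+H_{xy}^2)^{-1},\qquad \nu(\mathcal H_n)\le\pi^{(W+1)n}.\tag{3.5}$$

Let $p$ be the density of $H_n$, and let $Z\ge1$ be bounded and Borel. Jensen's inequality gives $\mathbb E\log(Zg/p)\le\log\int Z\,d\nu$. By (3.5),
$$\mathbb E\log Z(H_n)\le\log\int Z\,d\nu+\kappa\,\mathbb ES(H_n)-h(H_n).\tag{3.6}$$
Taking $Z=\prod_jX(\psi_j)$ and using (i) proves (ii). $\square$

### 3.3 Proof of Theorem 3.2

*Step 1. Self-adjointness.* By Poincaré recurrence, almost surely there are intervals $I\uparrow\mathbb Z$ such that the entries coupling $I$ to its complement stay bounded. Suppose that $u$ and the formal product $Hu$ belong to $\ell^2$. Along these intervals,
$$1_Iu\to u,\qquad H1_Iu=1_IHu+[H,1_I]u\to Hu.$$
Thus the closure of the minimal operator is the maximal operator, which is its adjoint.

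*Step 2. Finite volume.* Let $H_n$ be the restriction of $H$ to $\{1,\dots,n\}$. Its entries are those of $\omega_1,\dots,\omega_n$, with at most $B$ of them removed. Subadditivity of entropy, (H.1) and (H.2) give
$$h(H_n)\ge-Cn,\qquad \mathbb ES(H_n)\le Cn.\tag{3.7}$$
By (3.2),
$$\frac1n\,\mathbb E\sum_j\log^+\xi(\psi_j)\le C.\tag{3.8}$$

Let $\tau$ be uniform on $(0,1)$ and independent of $H$. Let $\widetilde H_n$ be the restriction of $H$ to $\{1,\dots,n\}-\lceil n\tau\rceil$. These intervals eventually contain any finite set, and the origin is uniformly placed in each of them. We extend $\widetilde H_n$ and its $n$ eigenvectors $\widetilde\psi_j$ by zero.

For an integer $R\ge1$, let $\mathcal K_R$ be the set of unit vectors $\phi\in\ell^2(\mathbb Z)$ such that
$$\sum_{|x|>R^2+r}\phi(x)^2\le2e^{-r/R},\qquad r=0,1,2,\dots$$
This set is compact. Each of its elements has at least half its mass on $\{|x|\le3R^2\}$. By Bessel's inequality, an orthonormal family in $\mathcal K_R$ has at most $14R^2$ members.

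Put
$$q_n(R)=\sum_{j:\,\widetilde\psi_j\in\mathcal K_R}\widetilde\psi_j(0)^2.$$
An $R$-localized vector belongs to $\mathcal K_R$ when the origin is within distance $R^2$ of its centre. The other possible positions of the origin carry mass at most $2e^{-R}$. By stationarity,
$$\mathbb E\big(1-q_n(R)\big)\le\frac1n\,\mathbb E\,\#\{j:\xi(\psi_j)>R\}+2e^{-R}.$$
With (3.8) this yields, uniformly in $n$,
$$\mathbb E\big(1-q_n(R)\big)\le\frac C{\log R}\quad(R\ge2),\qquad \sum_{k\ge0}\mathbb E\big(1-q_n(2^k)\big)\le C.\tag{3.9}$$

*Step 3. Proof of (i).* Fix $R$ and a typical realization of $(H,\tau)$. Choose a subsequence along which $q_n(R)$ tends to its upper limit. By compactness, we may assume that along it the eigenvectors lying in $\mathcal K_R$ are constant in number and converge in $\ell^2$.

The limits form an orthonormal family in $\mathcal K_R$. The corresponding eigenvalues also converge, as one sees from the eigenvalue equation at a site where the limit vector is nonzero. So the limits solve $H\phi=\lambda\phi$, and by Step 1 they are eigenvectors of $H$.

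Let $P$ be the projection onto the closed span of the exponentially decaying eigenvectors of $H$. We have shown that
$$\|Pe_0\|^2\ge\sup_R\,\limsup_nq_n(R).$$
The right side is at most $1$. By (3.9) and Fatou's lemma, its expectation is $1$. Hence $Pe_0=e_0$ almost surely. By stationarity the same holds for every $e_x$, so $P=I$.

It follows that the spectrum is pure point, and that the exponentially decaying eigenvectors span a dense subspace of each eigenspace. By (H.2), almost surely $H_{x,x+W}\ne0$ for all $x$, so each eigenspace has dimension at most $2W$. Therefore every eigenfunction decays exponentially.

*Step 4. Proof of (ii).* Split $e_0$ into its component along the $\widetilde\psi_j\in\mathcal K_R$ and a remainder, whose squared norm is $1-q_n(R)$. The Cauchy–Schwarz inequality gives
$$\sup_t\big\|1_{\{|x|>2R^2\}}e^{-it\widetilde H_n}e_0\big\|^2\le2\big(1-q_n(R)\big)+56R^2e^{-R}.$$
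Moreover,
$$\log(1+|x|)\le\log3+\log4\sum_{k\ge0}1_{\{|x|>2\cdot4^k\}}.$$
Summing over $R=2^k$ and using (3.9) bounds the expectation in (ii) for $\widetilde H_n$, uniformly in $n$.

Finally, $\widetilde H_n\to H$ on a core, so $e^{-it\widetilde H_n}\to e^{-itH}$ strongly for every $t$. Fatou's lemma completes the proof. $\square$

### 3.4 Applications

We use two standard facts. Conditioning does not increase entropy, and a smooth injective change of variables adds the expected logarithm of the absolute Jacobian.

*Laws of finite relative entropy.* Take i.i.d. reference rows with a bounded density and a moment of positive order. Suppose that a stationary law has relative entropy at most $Kn$ on $n$ rows with respect to this reference. The entropy inequality gives (H.1), and boundedness of the density gives (H.2). Thus Theorem 3.2 applies to every stationary law at which the process-level rate function is finite.

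*Gaussian entries and small noise.* Let $(\omega_x)$ be stationary and Gaussian, with spectral density matrix $G$ satisfying $\int\log\det G>-\infty$. Then (H.2) holds by the matrix Szegő formula [25].

Also, (H.1) and (H.2) survive multiplication by a nonzero constant, and addition of an independent process satisfying (H.1). So any stationary matrix (1.1) with a logarithmic moment, for instance a quasi-periodic one, is localized by an arbitrarily small independent noise satisfying (H.1) and (H.2).

*Off-diagonal disorder.* Let $W=1$ and $d_x=0$. Let $a_x>0$ be stationary, with $\mathbb E|\log a_0|<\infty$ and $h(a_1,\dots,a_n)\ge-Kn$. Here (H.2) fails, but the conclusion of Theorem 3.2(i) still holds.

Indeed, on the even sites $H^2$ is tridiagonal with rows
$$\big(a_{2k-1}^2+a_{2k}^2,\ a_{2k}a_{2k+1}\big).$$
Given $a_1$, the map from $(a_2,\dots,a_{2n+1})$ to the first $n$ of these rows is injective and triangular, with Jacobian $\prod_k2a_{2k}^2$. So these rows satisfy (H.1) and (H.2), and the same is true on the odd sites. Hence $H^2$, and therefore $H$, has pure point spectrum with exponentially decaying eigenfunctions.

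*Random birth-death Markov kernel.* Consider the walk that jumps from $x$ to the right with probability $p_x$ and to the left with probability $1-p_x$. Assume that $(p_x)$ is stationary, that $\mathbb E|\log(p_0(1-p_0))|<\infty$, and that $h(p_1,\dots,p_n)\ge-Kn$.

On $\ell^2$ of the reversible measure, the kernel is unitarily equivalent to the preceding model with $a_x^2=p_x(1-p_{x+1})$. Given $p_1$, the map $(p_2,\dots,p_{n+1})\mapsto(a_1,\dots,a_n)$ is injective and triangular, with absolute Jacobian $\prod_xp_x/(2a_x)$. So the kernel almost surely has pure point spectrum.

*Random birth-death $Q$ matrix.* Let the birth and death rates $(u_x,v_x)$ be positive and stationary, with integrable logarithms and with entropy at least $-Kn$ on $n$ sites. The symmetrized generator has $d_x=-(u_x+v_x)$ and $a_x^2=u_xv_{x+1}$.

Given $v_1$, the map $(u_1,v_2,u_2,\dots,v_{n+1})\mapsto(d_1,a_1,\dots,d_n,a_n)$ is injective and triangular, with absolute Jacobian $\prod_xu_x/(2a_x)$. So Theorem 3.2 applies.

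*Growing entries.* As in [26], consider the symmetric tridiagonal $n\times n$ matrix with
$$a_k=k^\alpha(a+k^{-\varepsilon}\eta_k),\qquad d_k=k^\alpha(d+k^{-\varepsilon}\zeta_k),\qquad \alpha,\varepsilon\ge0.$$
Assume that the $\eta_k$ and $\zeta_k$ have uniformly bounded logarithmic moments, and that $h(\eta_1,\dots,\eta_{n-1},\zeta_1,\dots,\zeta_n)\ge-Kn$. No independence is needed.

After division by $n^\alpha$, the matrix has $\mathbb ES\le Cn$ and entropy at least $-2\varepsilon n\log n-Cn$. By (3.2),
$$\exp\Big(\frac1n\,\mathbb E\sum_j\log\ell(\psi_j)\Big)\le Cn^{2\varepsilon}.$$
This is the inverse square of the noise strength, the order predicted by perturbation theory for independent entries. The bound is $o(n)$ for $\varepsilon<1/2$. The $\beta$-Hermite ensemble has $\varepsilon=1/2$, which is the borderline case.

## 4 Deviations

We now consider a sequence of random matrices $H_n\in\mathcal H_n$ under the following assumption.

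**(H.3)** There are $K,\beta>0$ such that, for all $n\ge2$, the matrix $H_n$ has a density bounded by $K^n$, and $\mathbb Ee^{\beta S(H_n)}\le K^n$.

Note that $S(H)\le2\sum_{x\le y}\log(1+H_{xy}^2)$. So (H.3) holds for independent entries with uniformly bounded densities and a uniformly bounded moment of some positive order.

### 4.1 Eigenvectors and small sets of energies

For a Borel set $A\subset\mathbb R$, put
$$\mathcal N_n(\delta,R,A)=\big\{H\in\mathcal H_n^*:\ \#\{j:\xi(\psi_j)>R\text{ or }\lambda_j\in A\}\ge\delta n\big\}.$$

**Theorem 4.1.** *Assume (H.3). For all $\delta,M>0$ there are $R,\varepsilon>0$ such that*
$$\mathbb P\big(H_n\in\mathcal N_n(\delta,R,A)\big)\le e^{-Mn}$$
*for all $n\ge2$ and all Borel sets $A$ with $|A|\le\varepsilon$.*

*Proof.* We first prove the same statement for the measure $\nu$ of Section 3.2. That is, for all $\delta,M>0$ there are $R,\varepsilon>0$ such that
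$$\nu\big(\mathcal N_n(\delta,R,A)\big)\le e^{-Mn}\quad\text{whenever }|A|\le\varepsilon.\tag{4.1}$$

By (3.1) and (3.5), the set on which at least $\delta n/2$ eigenvectors have $\xi>R$ has $\nu$-measure at most $(7\pi^{W+1})^n(R/B)^{-\delta n/8}$. Fix $R\ge B$ so that this is at most $\frac12e^{-Mn}$.

It remains to treat the set $\mathcal N'$ on which at least $\delta n/2$ eigenvectors are $R$-localized and have eigenvalues in $A$. For this we use the multiparameter averaging argument of Aizenman and Warzel [3].

Fix an integer $r$ with $2e^{-r/R}\le1/4$. Each of these eigenvectors has mass at least $3/4$ in a window of at most $2r+1$ consecutive sites. The windows meeting a given one lie in an interval of $6r+1$ sites, so by Bessel's inequality there are at most $8r+2$ of them. We can therefore select $k=\lceil\delta n/(16r+4)\rceil$ eigenvectors with disjoint windows.

Form the $k\times k$ matrix of their masses in these windows. Its diagonal entries are at least $3/4$, and its off-diagonal row sums are at most $1/4$. By Gershgorin's theorem, its determinant has modulus at least $2^{-k}$. Expanding each column as a sum over sites, we get
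$$1_{\mathcal N'}\le(4r+2)^k\sum_{V}\sum_{I}1_{\{\lambda_j\in A\ \forall j\in I\}}\,\big|\det(\psi_j(x)^2)_{j\in I,\,x\in V}\big|,\tag{4.2}$$
where $V$ and $I$ run over the $k$-element subsets of $\{1,\dots,n\}$.

Fix $V$ and all entries other than $t=(H_{xx})_{x\in V}$. Since $\partial\lambda_j/\partial H_{xx}=\psi_j(x)^2$, the determinant in (4.2) is the Jacobian of $t\mapsto(\lambda_j)_{j\in I}$.

Given distinct $E_1,\dots,E_k$, the $k$ equations $\det(H-E_i)=0$ have degree at most one in each coordinate of $t$. By the multihomogeneous Bézout bound [5], such a system has at most $k!$ isolated solutions. A solution with simple spectrum and nonzero Jacobian is isolated.

Apply the area formula to every ordered $k$-tuple of distinct indices. Each $I$ has $k!$ orderings, so the integral over $t$ of the inner sum in (4.2) is at most $|A|^k$. Integrating over the other entries with (3.5) gives
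$$\nu(\mathcal N')\le(2\pi^{W+1})^n\big((4r+2)|A|\big)^k.$$
This is at most $\frac12e^{-Mn}$ when $|A|$ is small enough, which proves (4.1).

Finally, for any $L>0$, (H.3) and (3.5) give
$$\mathbb P(H_n\in\mathcal N_n)\le\mathbb P\big(S(H_n)>Ln\big)+K^ne^{\kappa Ln}\nu(\mathcal N_n)\le K^ne^{-\beta Ln}+K^ne^{\kappa Ln}\nu(\mathcal N_n).$$
Choose $L$ large, and then apply (4.1) with a larger $M$. $\square$

**Theorem 4.2.** *Under (H.1) and (H.2), the density of states $N(A)=\mathbb E\langle e_0,1_A(H)e_0\rangle$ is absolutely continuous.*

*Proof.* Given $\delta$ and $M$, take $R$ and $\varepsilon$ from (4.1). Let $A$ be open with $|A|\le\varepsilon$. Apply (3.6) to $Z=\exp(Mn1_{\mathcal N_n})$, for which $\int Z\,d\nu\le1+\pi^{(W+1)n}$. With (3.7), this gives $\mathbb P(H_n\in\mathcal N_n)\le C/M$, where $C$ does not depend on $\delta$ or $M$.

Hence the mean empirical spectral measure $N_n$ of $H_n$ satisfies $N_n(A)\le\delta+C/M$. Now $N_n$ is the mean spectral measure of $\widetilde H_n$ at $e_0$, so $N_n\to N$ weakly. Thus $N(A)\le\delta+C/M$. Since $\delta$ and $M$ are arbitrary, $N$ vanishes on null sets. $\square$

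### 4.2 Large deviations of traces

In the tridiagonal case, the large deviation principle was proved for powers in [26]. For the empirical spectral measure in the weak topology, see [15]. When the entries have bounded densities, no continuity of the test function is needed.

**Theorem 4.3.** *Let $H_n$ be the restriction to $\{1,\dots,n\}$ of a matrix (1.1) with i.i.d. rows, and assume (H.3). For every bounded Borel function $f:\mathbb R\to\mathbb R$, the sequence $n^{-1}\operatorname{Tr}f(H_n)$ satisfies the large deviation principle with speed $n$ and a good rate function.*

*Proof.* We may assume that $|f|\le1$. Fix $m\ge1$, and take $\varepsilon$ from Theorem 4.1 with $\delta=1/m$ and $M=m$. Since $\sum_j\log(1+\lambda_j^2)\le S(H_n)$, (H.3) provides $\Lambda$ such that
$$\mathbb P\big(\#\{j:|\lambda_j|>\Lambda\}\ge n/m\big)\le e^{-mn}.$$

Choose $f_m\in C_c^1(\mathbb R)$, with $|f_m|\le1$, such that $\{t\in[-\Lambda,\Lambda]:|f(t)-f_m(t)|>1/m\}$ has measure at most $\varepsilon$. Then, outside an event of probability at most $2e^{-mn}$,
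$$|\operatorname{Tr}f(H_n)-\operatorname{Tr}f_m(H_n)|\le5n/m.$$

Cut $H_n$ into consecutive diagonal blocks of length $L$. This perturbation has rank at most $2Wn/L$. By interlacing, it changes $\operatorname{Tr}f_m$ by at most $2Wn\|f_m'\|_1/L$. Let $Y_{n,m}$ be the sum of the traces of $f_m$ over the $\lfloor n/L\rfloor$ complete blocks. For $L=L_m$ large enough,
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(|\operatorname{Tr}f(H_n)-Y_{n,m}|>6n/m\big)\le-m.$$

Each $Y_{n,m}$ is a sum of bounded i.i.d. variables, so $Y_{n,m}/n$ satisfies the large deviation principle by Cramér's theorem. The last display says that these are exponentially good approximations of $n^{-1}\operatorname{Tr}f(H_n)$. Such approximations imply the weak large deviation principle [10, Theorem 4.2.16(a)]. Since the variables take values in $[-1,1]$, the principle is full and its rate function is good. $\square$

## 5 Discussions

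1. The flows (2.1) do not preserve the condition $a_x\equiv1$. We do not know whether a stationary *potential* with a logarithmic moment and entropy rate greater than $-\infty$ always gives a Schrödinger operator with pure point spectrum.

2. Theorem 3.2 and Proposition 3.4 leave open the entropies between $-Cn$ and $-Cn\log n$. We have not identified the decay rates with Lyapunov exponents, and the exponent $1/4$ in Theorem 3.3 has not been optimized.

3. The constant in (3.1) does not depend on $W$. Take $g=e^{-\operatorname{Tr}H^2}$. Then, with probability at least $1-e^{-n}$, all but $\delta n$ eigenvectors of the Gaussian band matrix have decay length at most $C_\delta W^2$. This is the scale established in [11] for block models with independent entries. For general laws, the bound (3.2) depends much more strongly on $W$.

## 6 Appendix

*Proof of (2.5).* We use the inner product $\langle M,M'\rangle=\operatorname{Tr}M^TM'$, and write $\widehat M_{xy}=\operatorname{sgn}(x-y)M_{xy}$. Fix $j$ and let $P=\psi_j\psi_j^T$.

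Differentiating $e^{tP/2}=OU$ at $t=0$ gives $O'(0)=\frac12\widehat P$. So the $j$-th flow is generated by the vector field $Y_j(H)=\frac12[H,\widehat P]$ on $\mathcal H_n^*$.

For $i\ne j$ put
$$M_i=\psi_i\psi_j^T+\psi_j\psi_i^T,\qquad A_i=\psi_i\psi_j^T-\psi_j\psi_i^T.$$
Then $[H,M_i]=(\lambda_i-\lambda_j)A_i$. The derivative of $P$ in a direction $E\in\mathcal H_n$ is
$$\sum_{i\ne j}\frac{\langle M_i,E\rangle}{2(\lambda_j-\lambda_i)}\,M_i.$$
Also $\langle E,[E,\widehat P]\rangle=0$. Summing $\langle E,DY_j(E)\rangle$ over an orthonormal basis of $\mathcal H_n$, we obtain
$$\operatorname{div}Y_j=\sum_{i\ne j}\frac1{4(\lambda_j-\lambda_i)}\sum_{|x-y|\le W}(M_i)_{xy}\,[H,\widehat M_i]_{xy}.\tag{6.1}$$

If the inner sum were over all pairs $(x,y)$, it would equal
$$\langle M_i,[H,\widehat M_i]\rangle=\langle[H,M_i],\widehat M_i\rangle=2(\lambda_j-\lambda_i)\sum_{x<y}(A_i)_{xy}(M_i)_{xy}.$$
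Since $\widehat M_i+M_i$ is lower triangular, its commutator with $H$ vanishes at $(x,y)$ when $y>x+W$. For these pairs,
$$[H,\widehat M_i]_{xy}=(\lambda_j-\lambda_i)(A_i)_{xy}.$$
Both $M_i$ and $[H,\widehat M_i]$ are symmetric. Subtracting the pairs outside the band, we find that the inner sum in (6.1) equals
$$2(\lambda_j-\lambda_i)\sum_{x<y\le x+W}\big(\psi_i(x)^2\psi_j(y)^2-\psi_j(x)^2\psi_i(y)^2\big).$$

The expression in parentheses vanishes for $i=j$, and $\sum_i\psi_i(x)^2=1$. Hence
$$\operatorname{div}Y_j=\frac12\sum_{x<y\le x+W}\big(\psi_j(y)^2-\psi_j(x)^2\big)=\frac12\sum_xc(x)\psi_j(x)^2.$$
By (2.2), $\partial_j\log U_{xx}=\frac12\big(F_j(x;\theta)-F_j(x-1;\theta)\big)$. Therefore
$$\operatorname{div}Y_j(\Phi_\theta H)=\partial_j\sum_xc(x)\log U_{xx}.$$
Liouville's formula along $t\mapsto\Phi_{t\theta}(H)$ now gives (2.5). $\square$

*Proof of (3.4).* Fix the diagonal entries $J_{jj}\ge0$. Row $j$ of $J$ then ranges over the simplex with vertices $J_{jj}(e_j-e_i)$, $i\ne j$. The determinant is affine in each row, so it suffices to treat the case where each row is a vertex.

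In that case row $j$ points to an index $\sigma(j)\ne j$. Put $p_j=J_{jj}/(1+J_{jj})$. Expanding the determinant gives
$$\det(I+J)=\prod_j(1+J_{jj})\prod_{\text{cycles }\gamma\text{ of }\sigma}\Big(1-\prod_{j\in\gamma}p_j\Big).$$
The cycles are disjoint, and each contains two distinct indices $i,i'$. Its factor is at least
$$1-p_ip_{i'}\ge(1-p_i^2)^{1/2}(1-p_{i'}^2)^{1/2}.$$
So the product over cycles is at least $\prod_j(1-p_j^2)^{1/2}$. Since $(1+J_{jj})^2(1-p_j^2)=1+2J_{jj}$, the inequality follows. $\square$

*Proof of Proposition 3.4.* For $k\ge1$, let $V^{(k)}$ be a $2^k$-periodic sequence in $\mathbb R^2$ whose coordinates over one period are i.i.d. uniform on $[-1,1]$. Take these sequences independent, put $\sigma_k=4^{-k}/6$, and define
$$\omega_x=(0,1)+\sum_{k\ge1}\sigma_kV^{(k)}_x.$$
This process is bounded and stationary, and $a_x\ge17/18$.

Given $n$, choose $k\ge1$ with $n\le2^k\le2n$. Conditioning on all the sequences other than $V^{(k)}$, we get
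$$h(\omega_1,\dots,\omega_n)\ge2n\log(2\sigma_k)\ge-4n\log n-5n.$$

Fix a realization. Let $H^{(k)}$ be the periodic operator given by the first $k$ terms of the sum, and let $\Sigma_k\subset[-3,3]$ be its spectrum. Then $\Sigma_0=[-2,2]$, the set $\Sigma_k$ has at most $2^k$ components, and $\|H^{(k)}-H^{(k-1)}\|\le3\sigma_k$. Hence
$$|\Sigma_{k-1}|\le|\Sigma_k|+6\cdot2^k\sigma_k,$$
and so $|\Sigma_k|\ge3$ for all $k$.

We use two standard results for ergodic Jacobi operators with $d$, $a$ and $1/a$ bounded [24, Chapter 5]. The first is the Thouless formula for the Lyapunov exponent,
$$\gamma(E)=\int\log|E-t|\,dN(t)-\mathbb E\log a_0.$$
The second is Kotani's theorem: if $\gamma$ vanishes on a set of positive measure, then the absolutely continuous spectrum is almost surely nonempty.

Apply these to the hull of the limit-periodic operator $H$, with its Haar measure. The densities of states of $H^{(k)}$ converge weakly to that of $H$. By the Thouless formula, their Lyapunov exponents $\gamma_k$ converge to $\gamma$ in $L^1[-3,3]$. Since $\gamma_k=0$ on $\Sigma_k$, passing to an almost everywhere convergent subsequence gives $|\{\gamma=0\}|\ge3$.

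So Haar-almost every element of the hull has absolutely continuous spectrum. Each hull is uniquely ergodic, so the stationary law of $H$ is a mixture of these Haar measures. This proves the proposition. $\square$
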